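# How much smoother than the penalty must the prior be? Sparse Tikhonov regularization without a two-sided smoothing condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear inverse problems with Gaussian noise and a $B^s_p$ wavelet penalty, $1\le p<2$, when the solution is drawn from a $B^r_p$ prior. Assume $s>d(1/p-1/2)$ and $r>d/p$. The penalty is finite at the solution only if $r-s>d/p$. We prove that suitably tuned Tikhonov regularization converges for every bounded injective operator if and only if $r-s>d(1/p-1/2)$.

For $s>d/p$, the same threshold governs rates. Above it, and up to a saturation bound, a lower smoothing estimate alone gives the optimal $L^2$ rate in the Ky Fan metric, with one logarithm lost when $p=1$. For nonnegative gaps below it, appending measurements to a diagonal operator can cost a power of the noise level, whatever the regularization parameter.

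**Overview**

1. Introduction
2. A convergence theorem
3. Convergence rates
4. Examples

## 1 Introduction

### Starting question

*The infinite model (MII) of Gerth and Ramlau [1] draws the solution from a prior that is more than $d/p$ derivatives smoother than the penalty. How much of this gap is needed if the operator is only known to be injective, or only satisfies a lower smoothing bound?*

### Besov spaces and Besov-space random variables

Let $\mathcal X\subset L^2(\mathbb R^d)$ be a real Hilbert space with orthonormal wavelet basis $\{\psi_\lambda\}_{\lambda\in\Lambda}$. The level $\Lambda_j=\{|\lambda|=j\}$, $j\ge0$, has $n_j\asymp2^{jd}$ elements. Write $x_\lambda=\langle x,\psi_\lambda\rangle$, and let $\mathcal X_N$ be the span of the levels $j\le N$.

Fix $1\le p<2$, with conjugate exponent $p'$, and put
$$\frac1q=\frac1p-\frac12,\qquad \varsigma=s-\frac dq,\qquad \|x\|_{s,p}^p=\sum_\lambda2^{\varsigma p|\lambda|}|x_\lambda|^p .$$

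The solution has the $B^r_p$ prior of [3]:
$$X=\sum_\lambda2^{-(\varsigma+g)|\lambda|}\xi_\lambda\psi_\lambda,\qquad g:=r-s. \tag{1}$$
The $\xi_\lambda$ are independent with density proportional to $\exp(-\alpha_0|\xi|^p/2)$. The constant $\alpha_0>0$ is fixed and is not tied to the regularization parameter. We call $g$ the *gap*. Throughout we assume
$$\varsigma>0,\qquad t:=r-\frac dp=\varsigma+g-\frac d2>0 .$$
Thus $X\in\mathcal X$ almost surely. The penalty $\|X\|_{s,p}$ is almost surely finite if $g>d/p$, and almost surely infinite otherwise.

### The estimator

Let $\mathbf A\in\mathcal L(\mathcal X,\mathcal Y)$ with $\|\mathbf A\|\le1$. Let $P_m$ extract the first $m$ coordinates in an orthonormal basis of $\mathcal Y$. The data are
$$y^\sigma=P_m\mathbf AX+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_m)\text{ independent of }X,\qquad 0<\sigma\le\tfrac12 .$$
We consider any measurable choice of
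$$\hat x\in\operatorname*{argmin}_{x\in\mathcal X_N}\ \|P_m\mathbf Ax-y^\sigma\|^2+\hat\alpha\|x\|_{s,p}^p,\qquad \hat\alpha=\alpha\sigma^2. \tag{2}$$
The truncation level is chosen so that the truncation error is at most of the order of the noise level:
$$2^{-Nt}\le\sigma. \tag{3}$$
Errors are measured in the Ky Fan metric, which metrizes convergence in probability:
$$\rho_K(\hat x,X)=\inf\{\epsilon>0:\mathbb P(\|\hat x-X\|>\epsilon)<\epsilon\}.$$

For rates, [1, 2] assume that $\|\mathbf Ax\|^2$ is equivalent to $\sum2^{-2\beta|\lambda|}x_\lambda^2$. We keep only the lower half:
$$\|P_m\mathbf Ax\|^2\ge A_l^2\sum_\lambda2^{-2\beta|\lambda|}x_\lambda^2\qquad(x\in\mathcal X_N). \tag{4}$$
Unlike the two-sided condition, (4) survives when further measurements are added.

### Earlier work

When the penalty is finite at the solution, injectivity gives convergence [2], and for $\ell^1$ penalties even rates [5]. Such deterministic results can be lifted to the Ky Fan metric [1, 4]. Estimates for Laplace-prior MAP estimators under white noise are given in [6].

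The case of an infinite penalty is called oversmoothing. Its theory began with Natterer [7]. It has been developed for diagonal operators with $\ell^1$ penalties [8], for Banach scales [9], and for wavelet and Besov penalties, including white noise [10, 11]. Miller and Hohage [11] assume a two-sided condition, and note that all earlier work on oversmoothing known to them assumes something similar.

We remove the upper bound by using the symmetry of the prior. Our estimates combine monotonicity of the subdifferential with the standard concentration inequality for two distant sets [12]. Concentration has been applied to convex least squares before, notably in [13]. Random signs have been used for the Lasso under incoherence assumptions [14]. Our divergent example is in the spirit of Seidman's example for least-squares projection [15].

### Results

The critical gap is $d/q=d/p-d/2$.

- Convergence for every injective operator holds if $g>d/q$ (Theorem 1) and fails if $g\le d/q$ (Theorem 7).
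- Let $\varsigma>d/2$. If $g>d/q$ and $(p-1)g\le\beta+\varsigma$, then (4) gives the rate $\sigma^{t/(t+\beta+d/2)}$, times $|\ln\sigma|$ if $p=1$ (Theorem 4). No estimator has a better power on this class of operators (Proposition 5).
- If $\varsigma>d/2$ and $0\le g<d/q$, then for each $\beta>0$ some operator satisfying (4) makes (2) lose a power of $\sigma$ (Theorem 8).

For $p=1$ the required gap is therefore halved, from $d$ to $d/2$. These results cannot be obtained by lifting: for each *fixed* solution with infinite penalty, some injective operator makes (2) diverge (see the remark after Theorem 7).

## 2 A convergence theorem

For a fixed discretization, [1] proves convergence when $\hat\alpha\to0$ and $|\ln\sigma|/\alpha\to0$. We let the discretization grow and allow the penalty to be infinite at the solution.

**Theorem 1.** *Let $g>d/q$ and let $\mathbf A$ be injective. Fix $c>0$ and $\kappa\in[0,1]$ with $\kappa>p(\frac12-\frac\varsigma d)$. Choose $m,N,\alpha$ as functions of $\sigma$ so that (3) holds and*
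$$m\to\infty,\qquad \alpha\sigma^2\to0,\qquad \alpha\ge c\,m^\kappa .$$
*Then $\rho_K(\hat x,X)\to0$ as $\sigma\to0$.*

If $\varsigma>d/2$ we may take $\kappa=0$. In that case $\alpha$ may be constant and $m$ may grow arbitrarily fast.

**Main idea for the proof.** We compare two minimizers instead of comparing a minimizer with the solution. Two realizations that produce large coefficients with the same signs cannot be nearly antipodal. The set of such realizations is therefore far from its mirror image, and so has small probability.

### A reflection lemma

Use the coordinates $z_\lambda=2^{\varsigma|\lambda|}x_\lambda$, indexed by $\Gamma=\{|\lambda|\le N\}$. The solution has coordinates $Z_\lambda=2^{-g|\lambda|}\xi_\lambda$. Let $B$ be the matrix of $P_m\mathbf A|_{\mathcal X_N}$ in these coordinates. Put $\chi=P_m\mathbf AX_{>N}$, where $X_{>N}$ is the part of $X$ above level $N$. Then $\hat z$ minimizes
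$$\|Bz-BZ-\chi-\sigma\varepsilon\|^2+\hat\alpha\|z\|_p^p. \tag{5}$$

The variables $\xi_\lambda$ are Gaussian scale mixtures [16]. That is, $\xi_\lambda=V_\lambda\zeta_\lambda$, where $\zeta_\lambda$ is standard normal, the $V_\lambda>0$ are identically distributed, and all factors are independent. All moments of $V_\lambda$ are finite, because those of $\xi_\lambda$ are.

Given a partition $\Gamma=\Gamma_1\cup\Gamma_2$, we condition on $|\xi_\lambda|$ for $\lambda\in\Gamma_1$, on $V_\lambda$ for $\lambda\in\Gamma_2$, and on $X_{>N}$. This leads to the following setting.

**Lemma 2.** *In (5), let $\chi$ be fixed and let $Z_\lambda=\mu_\lambda\zeta_\lambda$ with fixed $\mu_\lambda>0$. Suppose the $\zeta_\lambda$ are symmetric signs on $\Gamma_1$ and standard normal on $\Gamma_2$, independent of each other and of $\varepsilon$. Suppose that, for some $K_\lambda\ge0$,*
$$\|Bz\|^2\ge\hat\alpha\sum_{\Gamma_1}K_\lambda z_\lambda^2\qquad\text{for all }z .$$
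*Put $w_\lambda=\min\{\mu_\lambda^p,\ \mu_\lambda^{2p-2}/K_\lambda\}$ for $\lambda\in\Gamma_1$. For $R>0$, $M\in(0,\infty]$ and $I\subset\Gamma$, define*
$$T(R)=\min\{\|w\|_1,R\|w\|_2\}+R^p\|\mu_{\Gamma_2}\|_q^p+\frac{\min\{R,M\}^2}{\alpha}+\frac{\|\chi\|^2}{\hat\alpha},$$
$$Q_I=\sum_{I\cap\Gamma_1}K_\lambda(\hat z_\lambda-Z_\lambda)^2+\sum_{I\cap\Gamma_2}|\hat z_\lambda|^p .$$
*Then*
$$\mathbb P\big(Q_I>64\,T(R),\ \|\varepsilon\|\le M\big)\le3^{|I|}e^{-R^2/16}.$$

*Proof.* **Step 1: two realizations.** Put $h=\hat z-Z$. The optimality condition is
$$2B^{\mathsf T}(Bh-\chi-\sigma\varepsilon)+p\hat\alpha u=0,\qquad u_\lambda\in\partial(|\cdot|^p/p)(\hat z_\lambda). \tag{6}$$
Take two realizations $\omega=(\zeta,\varepsilon)$ and $\omega'=(\zeta',\varepsilon')$. A bar denotes the sum of the corresponding quantities, so that $\bar h=h+h'=\bar z-\bar Z$. Add the two equations (6) and test with $\bar h$. Using $2\langle f,B\bar h\rangle\le\|f\|^2+\|B\bar h\|^2$ with $f=2\chi+\sigma\bar\varepsilon$, we obtain
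$$\sum_{\Gamma_1}K_\lambda\bar h_\lambda^2+p\sum_\Gamma\bar u_\lambda\bar h_\lambda\le\frac{2\|\bar\varepsilon\|^2}{\alpha}+\frac{8\|\chi\|^2}{\hat\alpha}. \tag{7}$$

The subdifferential in (6) is odd and monotone. It is $(p-1)$-Hölder if $p>1$ and bounded if $p=1$. Dropping the index, and with $0^0=1$, this gives
$$\bar u\bar z\ge0,\qquad|\bar u|\le2|\bar z|^{p-1}.$$

On $\Gamma_2$, distinguish whether $|\bar z|\ge2|\bar Z|$ or not. In both cases $|\bar u\bar Z|\le\frac12\bar u\bar z+4|\bar Z|^p$. Hence
$$p\bar u\bar h\ge\tfrac12\bar u\bar z-8|\bar Z|^p .$$

On $\Gamma_1$, the product $\bar u\bar h$ can be negative only if $\bar Z\ne0$ and $\bar z$ lies in the closed interval between $0$ and $\bar Z$. In that case $|\bar h|\le2\mu$ and $p|\bar u|\le8\mu^{p-1}$. So $p\bar u\bar h\ge-16\mu^p$, and, when $K>0$, also $\frac12K\bar h^2+p\bar u\bar h\ge-32\mu^{2p-2}/K$. Thus in all cases
$$K\bar h^2+p\bar u\bar h\ge\tfrac12K\bar h^2-32\,w\,\mathbf 1_{\{\bar Z\neq0\}}.$$

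Inserting both bounds into (7) yields
$$\sum_{\Gamma_1}K_\lambda\bar h_\lambda^2+\sum_{\Gamma_2}\bar u_\lambda\bar z_\lambda\le64\sum_{\Gamma_1}w_\lambda\mathbf 1_{\{\bar Z_\lambda\ne0\}}+16\|\bar Z_{\Gamma_2}\|_p^p+\frac{4\|\bar\varepsilon\|^2}\alpha+\frac{16\|\chi\|^2}{\hat\alpha}. \tag{8}$$

**Step 2: separation.** Define the metric
$$\varrho(\omega,\omega')=\frac1{\|w\|_2}\sum_{\Gamma_1}w_\lambda\mathbf 1_{\{\zeta_\lambda\ne\zeta'_\lambda\}}+\Big(\|\zeta_{\Gamma_2}-\zeta'_{\Gamma_2}\|_2^2+\|\varepsilon-\varepsilon'\|^2\Big)^{1/2},$$
omitting the first term if $\Gamma_1$ is empty.

Split the event in the lemma according to the signs, in $\{-,0,+\}$, of $h_\lambda$ on $I\cap\Gamma_1$ and of $\hat z_\lambda$ on $I\cap\Gamma_2$. Let $E$ be one of the resulting $3^{|I|}$ pieces, and let $\omega,\omega'\in E$. All terms on the left of (8) are nonnegative, and the signs agree on $I$. So the left side is at least $Q_I(\omega)>64T(R)$.

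Suppose $\varrho(\omega,-\omega')\le R$. Hölder's inequality with $1/p=1/q+1/2$ gives $\|\bar Z_{\Gamma_2}\|_p\le R\|\mu_{\Gamma_2}\|_q$. Moreover $\|\bar\varepsilon\|\le2\min\{R,M\}$, and the first sum on the right of (8) is at most $\min\{\|w\|_1,R\|w\|_2\}$. So the right side of (8) is at most $64T(R)$, a contradiction. Hence $\varrho(E,-E)\ge R$.

**Step 3: concentration.** Let $F$ be 1-Lipschitz for $\varrho$ and let $\theta\in\mathbb R$. Apply Gaussian concentration and then the bounded-differences inequality [12]. Together they give
$$\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{\theta^2/2}e^{\theta^2/8}\le e^{\theta^2}.$$
Take $F=\varrho(\cdot,-E)$ and $\theta=R/4$. Then
$$\mathbb P(E)\,\mathbb P(-E)\,e^{\theta R}\le\mathbb Ee^{\theta F}\,\mathbb Ee^{-\theta F}\le e^{2\theta^2}.$$
Since $\mathbb P(-E)=\mathbb P(E)$, we get $\mathbb P(E)\le e^{-R^2/16}$. Sum over the pieces. ∎

Let $\hat z_{j,k}$ be the $k$-th largest of the numbers $|\hat z_\lambda|$, $\lambda\in\Lambda_j$. For $L\ge48$ put
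$$\ell_{j,k}=1+\ln(n_j/k),\qquad R_{j,k}^2=Lk\,\ell_{j,k}.$$

**Corollary 3.** *In the setting of Lemma 2, if $\Lambda_j\subset\Gamma_2$ and $1\le k\le n_j$, then*
$$\mathbb P\big(k\,\hat z_{j,k}^p>64\,T(R_{j,k}),\ \|\varepsilon\|\le M\big)\le(en_j)^{3-L/16}.$$

*Proof.* Take a union bound over the $k$-element subsets of $\Lambda_j$. Use $\binom{n_j}k3^k\le e^{3k\ell_{j,k}}$ and $k\ell_{j,k}\ge1+\ln n_j$. ∎

### Proof of Theorem 1

**Step 1: compactness.** Put $\vartheta=\min\{g,\ d/2,\ \kappa d/p\}$. The assumptions give $\varsigma+\vartheta>d/2$. Let $G_L$ be the event that
$$\sum_{\Lambda_j}\big(|\xi_\lambda|^p+\xi_\lambda^2+V_\lambda^q\big)\le Ln_j\qquad\text{for all }j .$$
By Chebyshev's inequality, $\mathbb P(G_L)\to1$ as $L\to\infty$. Below, constants may depend on $L$ but not on $\sigma$. On $G_L$, (3) gives $\|\chi\|^2\lesssim\sigma^2$.

Fix $j\le N$ and $k\le n_j$, and choose $i\le j$ with $2^{id}\asymp k$. Apply Corollary 3 with $\Gamma_1=\{|\lambda|<i\}$, $K_\lambda=0$ and $M^2=Lm$. Since $gq>d$, on $G_L$ we have $\|\mu_{\Gamma_2}\|_q\lesssim k^{1/q-g/d}$. The four terms of $T(R_{j,k})$ are then bounded by constant multiples of
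$$\sum_{l<i}2^{l(d-gp)},\qquad (j+1)k^{1-gp/d},\qquad\frac{((j+1)k)^{1-\kappa}m^\kappa}{\alpha},\qquad\frac1\alpha .$$
Each of these is $\lesssim(j+1)k^{1-\vartheta p/d}$.

Now take a union bound over $j$ and $k$. There is an event $\Omega_L$, depending on $\sigma$, with
$$\mathbb P(\Omega_L^c)\le\mathbb P(G_L^c)+\frac1L+\sum_jn_j(en_j)^{3-L/16},$$
on which $G_L$ holds and $\hat z_{j,k}\lesssim(j+1)k^{-\vartheta/d}$ for all $j,k$. The probability bound does not depend on $\sigma$ and tends to zero as $L\to\infty$. On $\Omega_L$,
$$\sum_{\Lambda_j}\hat x_\lambda^2\lesssim(j+1)^32^{-2j(\varsigma+\vartheta-d/2)},\qquad\sum_{\Lambda_j}X_\lambda^2\lesssim2^{-2jt}.$$
So on $\Omega_L$ the error $\hat x-X$ lies in a compact set $\mathcal K_L\subset\mathcal X$ that does not depend on $\sigma$.

**Step 2: identification of the limit.** Fix $\lambda$. For small $\sigma$ we have $|\lambda|\le N$, and (6) reads
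$$\langle P_m\mathbf A(\hat x-X),P_m\mathbf A\psi_\lambda\rangle=\sigma\langle\varepsilon,P_m\mathbf A\psi_\lambda\rangle-\tfrac p2\hat\alpha\,2^{\varsigma|\lambda|}u_\lambda .$$
The first term on the right has variance at most $\sigma^2$. The second is $O(\hat\alpha)$ on $\Omega_L$. Also, $P_m^*P_m\mathbf A\to\mathbf A$ uniformly on $\mathcal K_L$. Therefore
$$\mathbf 1_{\Omega_L}\langle\mathbf A^*\mathbf A(\hat x-X),\psi_\lambda\rangle\to0\quad\text{in probability, for every }\lambda .$$

By injectivity, the functionals $\langle\mathbf A^*\mathbf A\,\cdot,\psi_\lambda\rangle$ have no common zero except $0$. Given $\epsilon>0$, compactness provides finitely many of them whose largest modulus is bounded away from zero on $\{x\in\mathcal K_L:\|x\|\ge\epsilon\}$. Hence
$$\limsup_{\sigma\to0}\mathbb P(\|\hat x-X\|\ge\epsilon)\le\sup_\sigma\mathbb P(\Omega_L^c).$$
Let $L\to\infty$. ∎

## 3 Convergence rates

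The rates in [1, 2] interpolate between a bound on the residual and a bound on the penalty. The oversmoothing results [10, 11] first replace the solution by a smooth approximation, and use the upper bound on the operator to control the resulting residual. Lemma 2 avoids that step.

Define $J=J(\sigma)$ as the largest integer with
$$2^{-J(t+\beta+d/2)}\ge\sigma .$$
By (3), $J\le N$.

**Theorem 4.** *Let $\varsigma>d/2$, $g>d/q$, $\beta\ge0$ and $(p-1)g\le\beta+\varsigma$. Assume (3) and (4), and choose $\alpha\asymp2^{Jgp}$. Then*
$$\rho_K(\hat x,X)\le C\,\sigma^{\frac t{t+\beta+d/2}}\times\begin{cases}1,&1<p<2,\\|\ln\sigma|,&p=1.\end{cases}$$
*The constant depends on the operator only through $A_l$ and $\beta$. It does not depend on $\sigma$, $m$ or $N$.*

The saturation condition $(p-1)g\le\beta+\varsigma$ holds automatically if $p=1$. It also holds throughout the oversmoothing range $g\le d/p$.

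*Proof.* Put
$$\nu=\beta+\varsigma,\qquad\tau=2^{-Jg},\qquad\Gamma_1=\{|\lambda|\le J\},\qquad n=|\Gamma_1|\asymp2^{Jd}.$$
Then $\sigma\asymp2^{-J\nu}\tau$ and $1/\alpha\asymp\tau^p$. By (4), Lemma 2 applies with $M=\infty$ and
$$K_\lambda=A_l^22^{-2\nu|\lambda|}/\hat\alpha\asymp2^{2\nu(J-|\lambda|)}\tau^{p-2}.$$
The saturation condition gives
$$w_\lambda\le\frac{|Z_\lambda|^{2p-2}}{K_\lambda}\lesssim\tau^p|\xi_\lambda|^{2p-2}\,2^{-2(\nu-(p-1)g)(J-|\lambda|)}\le\tau^p|\xi_\lambda|^{2p-2}.$$

**Step 1: the size of $T$.** Consider a sum of $k$ independent copies of a nonnegative variable with all moments finite. By Rosenthal's inequality, the probability that it exceeds twice its mean is $O(k^{-a})$ for every $a$. Hence, outside an event of probability $O(2^{-Jt})$,
$$\sum_{\Gamma_1}|\xi_\lambda|^{4p-4}\lesssim n,\qquad\sum_{\Lambda_j}(V_\lambda^q+\xi_\lambda^2)\lesssim n_j\quad\text{for all }j>J .$$
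Where these bounds hold, we have
$$\|w\|_2\lesssim\sqrt n\,\tau^p,\qquad\|\mu_{\Gamma_2}\|_q\lesssim n^{1/q}\tau,\qquad\|\chi\|\lesssim\sigma,\qquad\|X_{>J}\|\lesssim2^{-Jt}.$$
The second bound uses $gq>d$. Since $R^pn^{p/q}=(R\sqrt n)^{2-p}(R^2)^{p-1}$, it follows that
$$T(R)\lesssim\tau^p\,(R\sqrt n+R^2)\qquad(R\ge1). \tag{9}$$
Fix $L$ so large that $3^ne^{-Ln/16}$ and $\sum_{j>J}n_j(en_j)^{3-L/16}$ are both $O(2^{-Jt})$. The estimates in Steps 2 and 3 then hold simultaneously outside an event of probability $O(2^{-Jt})$.

**Step 2: coarse levels.** Apply Lemma 2 with $I=\Gamma_1$ and $R^2=Ln$. By (9),
$$\sum_{\Gamma_1}2^{-2\beta|\lambda|}(\hat x_\lambda-X_\lambda)^2\lesssim\hat\alpha\,\tau^pn\asymp\sigma^2n .$$
Thus the squared error on these levels is $\lesssim\sigma^22^{J(2\beta+d)}\asymp2^{-2Jt}$.

**Step 3: fine levels.** For $J<j\le N$, Corollary 3 and (9) give
$$\hat z_{j,k}^2\lesssim\tau^2\Big[\big(n\ell_{j,k}/k\big)^{1/p}+\ell_{j,k}^{2/p}\Big].$$
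Comparison with an integral shows that
$$\sum_k\ell_{j,k}^{2/p}\lesssim n_j,\qquad\sum_k(\ell_{j,k}/k)^{1/p}\lesssim\begin{cases}n_j^{1-1/p},&p>1,\\j^2,&p=1.\end{cases}$$
Since $n\lesssim n_j$, we obtain $\sum_{\Lambda_j}\hat z_\lambda^2\lesssim\tau^2n_j$ if $p>1$. If $p=1$, the bound is $\tau^2(n_j+nj^2)$.

Multiply by $2^{-2\varsigma j}$ and sum over $j>J$, using $\varsigma>d/2$. This gives $\|\hat x_{>J}\|^2\lesssim2^{-2Jt}$, with an extra factor $J^2$ if $p=1$.

Together with the bound on $X_{>J}$, the error has the asserted size outside an event of probability $O(2^{-Jt})$. This is the required Ky Fan estimate. ∎

**Remark (endpoints).** If $N=O(|\ln\sigma|)$, then Theorem 4 also holds for $g=d/q$ and for $\varsigma=d/2$, with a further power of $|\ln\sigma|$. Indeed, the strict inequalities were used only to sum two geometric series over $J<j\le N$. At an endpoint, the corresponding series has at most $N$ terms of equal order.

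**Proposition 5.** *Let $\mathbf A\psi_\lambda=2^{-\beta|\lambda|}\psi_\lambda$, and let the data be noisy wavelet coefficients. For small $\sigma$, every estimator $\tilde x$ satisfies $\rho_K(\tilde x,X)\ge c\,\sigma^{t/(t+\beta+d/2)}$.*

*Proof.* We may assume that level $J$ is observed. We condition on the other levels, which are independent of it. After rescaling, the data at level $J$ are $Y=\xi+\sigma'\varepsilon\in\mathbb R^{n_J}$ with $\sigma'\asymp1$. The joint density of $(\xi,Y)$ is at most $C^{n_J}$.

Choose $C_1$ with $\mathbb P(\|Y\|>C_1\sqrt{n_J})\le1/4$. For any estimator $\tilde\xi$, the set
$$\{(\xi,Y):\ \|Y\|\le C_1\sqrt{n_J},\ \|\xi-\tilde\xi(Y)\|\le c\sqrt{n_J}\}$$
has volume at most $(C'C_1c)^{n_J}$. Its probability is at most $1/4$ if $c$ is small. So, with probability at least $1/2$, the error is at least $c\sqrt{n_J}\,2^{-J(\varsigma+g)}\asymp2^{-Jt}$. ∎

We do not know whether the logarithm in Theorem 4 is necessary for $p=1$.

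## 4 Examples

Both examples use measurements that add one coarse coefficient to a weighted sum of many fine ones. The penalty then prefers to attribute the whole measurement to the coarse coefficient.

**Lemma 6.** *Let $D$ be a finite set, $\|v\|_{p'}\le1/24$ and $Y\neq0$. Let $z=(z_0,z_D)$ minimize*
$$a^2\big(z_0+\langle v,z_D\rangle-Y\big)^2+\sum_{\lambda\in D\cup\{0\}}(b_\lambda z_\lambda-y_\lambda)^2+\hat\alpha\|z\|_p^p .$$
*Put $H=\hat\alpha|Y|^p$ and $by=(b_\lambda y_\lambda)_\lambda$. If*
$$b_0^2Y^2\le H,\qquad4\|by\|_2|Y|\le H,\qquad48H\le a^2Y^2,$$
*then $|z_0|\ge|Y|/2$.*

*Proof.* Put $\rho=\|z\|_p/|Y|$ and $\Delta=z_0+\langle v,z_D\rangle-Y$. Compare $z$ with $(Y,0)$, using $\|z\|_2\le\|z\|_p$ and $\rho\le1+\rho^p$. This gives
$$a^2\Delta^2+H\rho^p\le\tfrac12H\rho+\tfrac52H\le\tfrac12H\rho^p+3H .$$
Hence $\rho\le6$ and $|\Delta|\le|Y|/4$. In particular $|\langle v,z_D\rangle|\le|Y|/4$, and the claim follows. ∎

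We also use two facts from [17]. Sums of independent log-concave variables are log-concave. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation.

### Divergence at and below the critical gap

**Theorem 7.** *Let $g\le d/q$. Take $\mathcal Y=\mathcal X$, and let $P_m$ extract the first $m$ wavelet coefficients, ordered by level. There is a compact injective $\mathbf A$ such that $\|\hat x\|\to\infty$ in probability whenever $m,N\to\infty$ and $\hat\alpha\to0$ in probability as $\sigma\to0$. In particular, $\rho_K(\hat x,X)\to1$. The parameters may depend on the data and on $X$.*

*Proof.* Put $\mu_\lambda=2^{-g|\lambda|}$. The sum of $\mu_\lambda^q$ over the odd levels diverges. Since $1/2=1/q+1/p'$, every finite set $D$ satisfies
$$\max_{\|v\|_{p'}=1}\|(\mu_\lambda v_\lambda)_{\lambda\in D}\|_2=\|\mu_D\|_q .$$
For $k\ge1$, pick $\lambda_k\in\Lambda_{2k}$. We can then choose disjoint finite sets $D_k$ within the odd levels above $2k+2$, and vectors $v_k$ on $D_k$, such that
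$$\|v_k\|_{p'}=\tfrac1{24},\qquad\|\mu v_k\|_2\ge4^k2^{2k\varsigma}.$$

Define
$$(\mathbf Ax)_{\lambda_k}=a_k\big(z_{\lambda_k}+\langle v_k,z_{D_k}\rangle\big),\qquad(\mathbf Ax)_\lambda=b_\lambda z_\lambda\quad\text{for all other }\lambda .$$
Choose $a_k\downarrow0$ and $b_\lambda\in(0,1]$ so small that the Hilbert–Schmidt norm is at most $1$. The operator is compact and injective.

Write $y_\lambda=(\mathbf AX)_\lambda+\sigma\varepsilon_\lambda$ for all $\lambda$, and $Y_k=y_{\lambda_k}/a_k$. By decreasing $b_\lambda$ on $D_k$, we can arrange that, uniformly in $\sigma$,
$$\mathbb P\big(192\,\|(by)_{D_k}\|_2>a_{k+1}^2\big)\le2^{-k}.$$
The variable $Y_k$ is log-concave with standard deviation $\gtrsim4^k2^{2k\varsigma}$. So, outside an event of probability $O(2^{-k_0})$, all $k\ge k_0$ satisfy
$$|Y_k|\ge2^k2^{2k\varsigma},\qquad192\,\|(by)_{D_k}\|_2\le a_{k+1}^2. \tag{10}$$

Given $(m,N,\hat\alpha)$, let $k$ be the largest index such that row $\lambda_k$ is observed, $2k\le N$, and $48\hat\alpha\le a_k^2$. This index tends to infinity in probability. Suppose it satisfies (10). By maximality, at least one of the following holds:

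- Row $\lambda_{k+1}$ is unobserved, and hence so are all rows in $D_k$.
- $2k+2>N$, so no coefficient in $D_k$ is among the unknowns.
- $\hat\alpha>a_{k+1}^2/48\ge4\|(by)_{D_k}\|_2$.

The functional (2) splits into independent blocks. In each case Lemma 6 applies to block $k$, with $D=D_k\cap\Gamma$, with $b_0=0$, and with $b_\lambda$ replaced by zero for unobserved rows. Therefore
$$\|\hat x\|\ge2^{-2k\varsigma}|Y_k|/2\ge2^{k-1}.\qquad∎$$

**Remark (randomness is essential).** Let $x\in\mathcal X$ be any fixed solution with $\|x\|_{s,p}=\infty$. After exchanging odd and even levels if necessary, repeat the construction with $\langle v_k,z_{D_k}\rangle=\|z_{D_k}\|_p/24$. The variable $Y_k$ is now Gaussian, with a mean $M_k$ that we can make as large as we like. Whatever its variance, $\mathbb P(|Y_k|\le T)\le T/(M_k-T)$ for $0<T<M_k$. So (10) can again be arranged, and (2) diverges.

Thus, for $d/q<g\le d/p$, almost every draw from the prior has a bad operator. Theorem 1 shows that no single operator is bad for the random draw.

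### Additional measurements can slow convergence

**Theorem 8.** *Let $\varsigma>d/2$, $0\le g<d/q$ and $\beta>0$. There are $\epsilon>0$ and an operator $\mathbf A:\mathcal X\to\mathcal X\oplus\ell^2$, with $\|\mathbf A\|\le1$, consisting of the diagonal rows $\frac12 2^{-\beta|\lambda|}x_\lambda$ and additional rows, with the following property.*

*Let $N$ satisfy (3), and let all rows involving levels $\le N$ be observed, so that (4) holds. Then, with probability tending to one as $\sigma\to0$,*
$$\|\hat x-X\|\ge\sigma^{\frac t{t+\beta+d/2}-\epsilon}\qquad\text{for all }\hat\alpha>0 .$$

*Proof.* Put $\gamma=d/q-g>0$ and $\nu=\beta+\varsigma$. The diagonal rows are $b_\lambda z_\lambda$ with $b_\lambda=\frac122^{-\nu|\lambda|}$. Recall that $\sigma\asymp2^{-J(\nu+g)}$.

**Step 1: the operator.** Fix a small $\eta>0$ and write $i'=i+\lceil\eta i\rceil$. Split each sufficiently high level into three parts of comparable size: targets, sources and free indices.

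Assign to the targets of level $i$ disjoint groups $D$ of sources of level $i'$, with a common size $|D|\asymp2^{\eta id}$. For each target $\lambda$, add the row
$$a_i\big(z_\lambda+\langle v,z_D\rangle\big),\qquad v=\tfrac1{24}|D|^{-1/p'}\mathbf 1_D,\qquad a_i=\tfrac12\,2^{-\varsigma i'}|D|^{-1/q}.$$
These rows have disjoint supports and squared norms at most $1/2$ on $\mathcal X$. Hence $\|\mathbf A\|\le1$.

**Step 2: the scales.** Given $\sigma$, take
$$i=\Big\lfloor\frac{J(\varsigma+g)}{\varsigma+g-\gamma\eta}\Big\rfloor,\qquad S=2^{-gi'}|D|^{1/q}\asymp2^{-gi+\gamma\eta i}\asymp2^{-Jg+\varsigma(i-J)}.$$
Then $i-J\asymp J$. If $\eta$ is small enough, then for all large $J$,
$$i'\le N,\qquad a_iS\gtrsim\sigma2^{\beta J/2},\qquad p\varsigma(i-J)\le\beta J/8 .$$
Choose $\epsilon_0\in(0,1)$ such that $2(\nu+g)\epsilon_0\le\beta/8$ and, for large $J$, $\nu\epsilon_0J\le\varsigma(i-J)/2$.

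**Step 3: three ranges of $\hat\alpha$.**

*(a) Suppose $\sigma^2\le\hat\alpha S^p\le\sigma^22^{\beta J/2}$.* Consider a target $\lambda$ of level $i$, and let $a_iY$ be the datum of its additional row. The variable $Y$ is centered and log-concave, with standard deviation $\asymp S$. For the diagonal rows of this block, $2\nu>d$ gives
$$\mathbb E\|by\|_2^2\lesssim\sigma^2\big(2^{-2\nu i}+|D|2^{-2\nu i'}\big)\lesssim\sigma^22^{-2\nu i}.$$
So, with probability at least $1/2$,
$$|Y|\asymp S,\qquad|Z_\lambda|\lesssim2^{-gi}=o(S),\qquad\|by\|_2\lesssim\sigma2^{-\nu i}.$$
Now $2^{-\nu i}S\asymp\sigma2^{-\beta(i-J)}=o(\sigma)$, while $\sigma^2\lesssim\hat\alpha|Y|^p=o(a_i^2Y^2)$. Lemma 6 therefore applies and gives
$$|\hat x_\lambda-X_\lambda|\gtrsim2^{-\varsigma i}S\asymp2^{-J(\varsigma+g)}.$$

*(b) Suppose $\hat\alpha S^p<\sigma^2$.* Take a free index $\lambda$ of level $j=J+\lfloor\epsilon_0J\rfloor$. Then $2^{-gj}=o(\sigma/b_\lambda)$ and $\sigma/b_\lambda=o(S)$. With probability bounded below, $|Z_\lambda|\le2^{-gj}$ and $\sigma\le|y_\lambda|\le2\sigma$. Comparison with $y_\lambda/b_\lambda$ gives
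$$(b_\lambda\hat z_\lambda-y_\lambda)^2\le\hat\alpha|y_\lambda/b_\lambda|^p=o(\sigma^2).$$
Hence $|\hat x_\lambda-X_\lambda|\gtrsim\sigma2^{\beta j}$.

*(c) Suppose $\hat\alpha S^p>\sigma^22^{\beta J/2}$.* Take a free index $\lambda$ of level $j=J-\lfloor\epsilon_0J\rfloor$. With probability bounded below, $2^{-gj}\le|Z_\lambda|\le2^{1-gj}$ and $|\varepsilon_\lambda|\le1$. Then $y_\lambda^2\lesssim\sigma^22^{\beta J/8}$. Comparison with zero gives
$$|\hat z_\lambda|^p\le y_\lambda^2/\hat\alpha\lesssim S^p2^{-3\beta J/8}\lesssim2^{-Jgp}2^{-\beta J/4}=o(2^{-jgp}).$$
Hence $|\hat x_\lambda-X_\lambda|\gtrsim2^{-j(\varsigma+g)}$.

**Step 4: summation.** None of the events used above involves $\hat\alpha$. Within each case they are independent for different $\lambda$. With probability tending to one, a fixed positive fraction of them occurs in all three cases.

Summing the squared errors over the relevant level, we find that $\|\hat x-X\|$ is at least a constant times $2^{-Jt}$ multiplied by
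$$2^{(i-J)d/2},\qquad2^{\epsilon_0J(\beta+d/2)},\qquad2^{\epsilon_0Jt}$$
in cases (a), (b) and (c), respectively. Each of these factors grows like a power of $1/\sigma$. ∎
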